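\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{bm}
\usepackage{float}
\usepackage[top=1.0in, bottom=1.08in, left=0.75in, right=0.75in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\be}{\bm{e}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Tave}{T_{\mathrm{ave}}}
\newcommand{\Tmax}{T_{\max}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\qbin}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}

\title{Random Access in DNA Storage: Optimality Certificates\\ and Failure of Monotonicity in Small Dimensions}
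\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the random access problem for DNA storage, $k$ information strands are linearly encoded over $\bbF_q$ into $n$ strands, which are sampled uniformly with replacement until a requested information strand can be decoded. Wang and Yaakobi asked whether the optimal expected number of samples, averaged or maximized over the requests, is monotone in $n$ for all large $n$. We show that the answer is no. For $k=2$ over every field, and for $k=3$ and $k=4$ over the binary field, adding one strand strictly increases both optima for a set of lengths of positive lower density. For $k=2$, each optimum increases on a set of lengths of density exactly one half. The main tool is an exact identity, valid for all $q$ and $k$, which turns the positivity of finitely many quadratic forms into a lower bound for all generator matrices. For binary codes with $k=3$ and $k=4$, it also answers two further questions of Wang and Yaakobi: the optimal limiting column distribution is unique and depends only on Hamming weight, and the average and maximum optima have the same limit. For $q=2$ and $k=4$ this limit is $3.6160\ldots$. We do not settle these questions for general $q$ and $k$.
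\end{abstract}

\section{Introduction}
Synthetic DNA is an attractive archival medium because it is dense and long-lived \cite{church2012,goldman2013}. A DNA archive is an unordered pool that holds many copies of each synthesized strand, and a sequencer returns strands drawn from this pool at random. The cost and latency of retrieval therefore depend on how many draws are needed before the requested data can be decoded.

Bar-Lev \textit{et al.} \cite{barlev2025cover} formulated this as a coding problem. A generator matrix $G\in\bbF_q^{k\times n}$ maps $k$ information strands to $n$ encoded strands, and each read reveals a uniformly random encoded strand. In the \emph{random access problem}, the user wants a single information strand. Without coding this takes $k$ reads on average, and a well-chosen matrix does better.

Most later work gives constructions \cite{gruica2024combinatorial,gruica2024geometry,boruchovsky2025,bodur2025,wang2026,voorde2026}, and much less is known about the optimal matrices themselves. Wang and Yaakobi \cite{wang2026} found them by exhaustive search for $q=2$, $k=3$ and $4\le n\le 8$. They noticed that the optimum sometimes gets worse when a strand is added, and asked whether this stops once $n$ is large. They also asked two questions about the limit $n\to\infty$. Is it optimal to give all columns of the same Hamming weight the same frequency? Do the average and the maximum over the requests lead to the same optimum?

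In this work, we answer the first question in the negative. The behavior found in \cite{wang2026} for $q=2$ and $k=3$ never stops, and it also occurs for $q=2$, $k=4$, and for $k=2$ over every field. The cause is arithmetic. A matrix of length $n$ can only realize frequencies that are multiples of $1/n$, and if $n$ approximates the optimal frequencies very well, then $n+1$ does not.

To make this a proof, one needs to know that \emph{every} nearly optimal matrix has nearly the same column frequencies. For $k=2$ this follows from convexity. For $k\ge3$, the formula for the expected number of samples is an alternating sum over subspaces. We rewrite its deviation from a tangent plane as a combination of fixed quadratic forms, whose coefficients are expected waiting times and hence nonnegative. We then verify that these forms are positive semidefinite for binary codes with $k=3$ and $k=4$. This also gives affirmative answers to the other two questions for those parameters. The identity holds for all $q$ and $k$, but we verify the positivity only in these small cases.

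Section~\ref{sec:pre} states the problems and reviews related work. Section~\ref{sec:certificate} proves the identity, and Section~\ref{sec:optimal} uses it to locate the optimal distributions. Section~\ref{sec:length} studies the dependence on $n$, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations and Problem Formulation}
Throughout, $q$ is a prime power, $k\ge2$, and $\be_1,\ldots,\be_k$ is the standard basis of $\bbF_q^k$. We write $V\le U$ if $V$ is a subspace of $U$, and $h(U)$ for the number of indices $i$ with $\be_i\notin U$. A \emph{point} is a one-dimensional subspace, and its \emph{weight} is the Hamming weight of any of its nonzero vectors. The set of points is $\cP$. For $\delta\in\bbR^{\cP}$, let $\delta(U)=\sum_{P\le U}\delta_P$ and let $\|\delta\|$ be the Euclidean norm. We call $\delta$ \emph{zero-sum} if $\sum_P\delta_P=0$. Constants in $O(\cdot)$ may depend on $q$ and $k$. The density of a set $\cN$ of positive integers is the limit of $|\cN\cap[1,N]|/N$, and its lower density is the lower limit.

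Let $G\in\bbF_q^{k\times n}$ have rank $k$, and draw its columns uniformly with replacement. Let $\tau_i(G)$ be the number of draws until $\be_i$ lies in the span of the drawn columns. Following \cite{wang2026}, define
\[
\Tave(q,n,k)=\min_G\frac1k\sum_{i=1}^k\bbE[\tau_i(G)],\qquad
\Tmax(q,n,k)=\min_G\max_{1\le i\le k}\bbE[\tau_i(G)].
\]
Their lower limits as $n\to\infty$ are denoted by $\Tave(q,k)$ and $\Tmax(q,k)$.

Replacing a zero column by a nonzero one cannot increase any $\tau_i$, so we only consider matrices without zero columns. Such a matrix induces a probability distribution $\mu$ on $\cP$ with $n\mu\in\bbZ^{\cP}$, and the law of $\tau_i$ depends only on $\mu$. For an arbitrary distribution $\mu$ on $\cP$, define $\tau_i$ using independent draws from $\mu$, and put
\[
S(\mu)=\sum_{i=1}^k\bbE[\tau_i].
\]
We call $\mu$ \emph{spanning} if $\mu(U)<1$ for every proper subspace $U$. We call it \emph{symmetric} if $\mu_P$ depends only on the weight of $P$. Under a symmetric distribution, all the $\bbE[\tau_i]$ are equal.

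The following questions are raised in \cite[Sections IV and VII]{wang2026}.

\begin{problem}\label{pro:monotone}
Given $q$ and $k$, are $\Tave(q,n,k)$ and $\Tmax(q,n,k)$ monotone in $n$ for all sufficiently large $n$?
\end{problem}

\begin{problem}\label{pro:symmetric}
Is $S$ minimized by a symmetric distribution?
\end{problem}

\begin{problem}\label{pro:equal}
Is $\Tave(q,k)=\Tmax(q,k)$?
\end{problem}

\subsection{Related Works}
Our starting point is the following formula. For a subspace $U$ of dimension $t$, where $1\le t\le k-1$, let
\[
c_U=\sum_{r=t}^{k-1}(-1)^{r-t}q^{\binom{r-t}{2}}\left(\qbin{k-t}{r-t}-\qbin{k-t-1}{r-t-1}\right),
\]
where the brackets denote Gaussian binomial coefficients. If $U$ has codimension $1$, $2$ or $3$, then $c_U$ equals $1$, $1-q$ or $(q-1)^2(q+1)$, respectively. From now on, sums over $U$ range over nonzero proper subspaces.

\begin{lemma}[See \cite{wang2026}, Lemma 3 and Corollary 1]\label{lem:formula}
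For every spanning distribution $\mu$,
\[
S(\mu)=k+\sum_U c_U\,h(U)\,\frac{\mu(U)}{1-\mu(U)}.
\]
\end{lemma}

In \cite{wang2026} this is stated for matrices, that is, for rational $\mu$. It extends to all spanning $\mu$ by continuity, because $\Pr(\tau_i>t)$ is a polynomial in $\mu$ that decays geometrically in $t$, locally uniformly in $\mu$.

Boruchovsky \textit{et al.} \cite{boruchovsky2025} determined $\Tmax(q,2)$ and the distribution attaining it. For $k=3$ and $k=4$, Wang and Yaakobi \cite{wang2026} obtained upper bounds by optimizing over symmetric distributions, including $\Tmax(2,3)\le2.7789$. For large $k$, Hofmeister \textit{et al.} \cite{hofmeister2026} identified binary symmetric distributions with LT codes and proved an asymptotic lower bound of $\pi k/4$ for them under peeling decoding. Bar-Lev \textit{et al.} \cite{barlev2026pi} extended this bound to optimal decoding and other fields. Both results assume symmetry, so they do not address Problem~\ref{pro:symmetric}.

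For the recovery of all $k$ strands, Gross \textit{et al.} \cite{gross2026} and Kong \textit{et al.} \cite{kong2026} proved that the uniform distribution on $\cP$ is the unique optimum. Both papers decompose the sampling process according to the successive spans of the drawn columns. We use the same decomposition in Section~\ref{sec:certificate}.

Our contributions are the following.
\begin{itemize}
\item For all $q$ and $k$, we give an exact identity comparing two distributions, and a sufficient condition for a distribution to be nearly optimal among all distributions (Theorem~\ref{thm:identity} and Corollary~\ref{cor:certificate}).
\item For $q=2$ and $k\in\{3,4\}$, we show that the minimizer of $S$ is unique, and we answer Problems~\ref{pro:symmetric} and~\ref{pro:equal} affirmatively (Theorem~\ref{thm:binary} and Corollary~\ref{cor:main}).
\item For these parameters, and for $k=2$ with any $q$, we answer Problem~\ref{pro:monotone} negatively. We also show that both optima are within $O(n^{-2})$ of their limit, and that this order is sharp (Corollary~\ref{cor:main}).
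\item For $k=2$, we show that each optimum increases on a set of lengths of density $1/2$ (Theorem~\ref{thm:half}).
\end{itemize}

\section{A Certificate of Optimality}\label{sec:certificate}
In this section, we fix a spanning distribution $\nu$, which serves as a candidate for the optimum. For a nonzero proper subspace $U$, a point $P$, and a proper subspace $V$ (possibly zero), define
\begin{equation}\label{eq:defs}
g_U=\frac{h(U)}{(1-\nu(U))^2},\qquad
D_P=\sum_{U\ge P}c_Ug_U,\qquad
K_V(\delta)=\sum_{U\ge V}c_Ug_U\,\delta(U)^2 .
\end{equation}
The numbers $D_P$ and the quadratic forms $K_V$ depend only on $\nu$.

For a second spanning distribution $\mu$, let $V_t$ be the span of the first $t$ draws from $\mu$, with $V_0=\{0\}$. Let
\[
\pi_V(\mu)=\sum_{t\ge0}\Pr(V_t=V)
\]
be the expected time that the span spends at $V$. Every draw is a point, so $\pi_{\{0\}}(\mu)=1$.

\begin{theorem}\label{thm:identity}
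Let $\mu$ and $\nu$ be spanning distributions and let $\delta=\mu-\nu$. Then
\[
S(\mu)=S(\nu)+\sum_{P\in\cP}D_P\,\delta_P+\sum_{V\ne\bbF_q^k}\pi_V(\mu)\,K_V(\delta).
\]
\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{thm:identity}]
For real numbers $v,w<1$,
\[
\frac{w}{1-w}=\frac{v}{1-v}+\frac{w-v}{(1-v)^2}+\frac{(w-v)^2}{(1-v)^2(1-w)} .
\]
Applying this to each term of Lemma~\ref{lem:formula}, with $w=\mu(U)$ and $v=\nu(U)$, gives
\[
S(\mu)=S(\nu)+\sum_Uc_Ug_U\,\delta(U)+\sum_U\frac{c_Ug_U\,\delta(U)^2}{1-\mu(U)} .
\]
The first sum equals $\sum_PD_P\delta_P$. For the second, note that $V_t\le U$ holds exactly when the first $t$ draws all lie in $U$. Hence
\[
\frac1{1-\mu(U)}=\sum_{t\ge0}\mu(U)^t=\sum_{t\ge0}\Pr(V_t\le U)=\sum_{V\le U}\pi_V(\mu).
\]
Substituting this and exchanging the sums over $U$ and $V$ proves the identity.
\end{IEEEproof}

Theorem~\ref{thm:identity} is similar in spirit to the performance difference identity for Markov decision processes \cite{kakade2002}. Its advantage here is that the non-quadratic dependence on $\mu$ is confined to the coefficients $\pi_V(\mu)$, and we only need to know that they are nonnegative.

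\begin{corollary}\label{cor:certificate}
Suppose that there are numbers $\gamma>0$, $\eta\ge0$ and $\lambda$ such that
\begin{enumerate}
\item $K_V(\delta)\ge0$ for every nonzero proper subspace $V$ and every zero-sum $\delta$;
\item $K_{\{0\}}(\delta)\ge\gamma\|\delta\|^2$ for every zero-sum $\delta$;
\item $\sum_P(D_P-\lambda)^2\le\eta^2$.
\end{enumerate}
Then every spanning distribution $\mu$ satisfies
\[
S(\mu)\ge S(\nu)-\eta\|\mu-\nu\|+\gamma\|\mu-\nu\|^2\ge S(\nu)-\frac{\eta^2}{4\gamma}.
\]
\end{corollary}

\begin{IEEEproof}[Proof of Corollary \ref{cor:certificate}]
The vector $\delta=\mu-\nu$ is zero-sum. By the Cauchy--Schwarz inequality, $\sum_PD_P\delta_P=\sum_P(D_P-\lambda)\delta_P\ge-\eta\|\delta\|$. The last sum in Theorem~\ref{thm:identity} is at least $K_{\{0\}}(\delta)\ge\gamma\|\delta\|^2$. The second inequality follows by minimizing over $\|\delta\|$.
\end{IEEEproof}

\section{Optimal Column Distributions}\label{sec:optimal}
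In this section, we establish the following property for the parameters named in the introduction.

\begin{definition}\label{def:regular}
The pair $(q,k)$ is \emph{regular} if there are a spanning distribution $\mu^*$ and a number $\kappa>0$ such that every spanning distribution $\mu$ satisfies
\begin{equation}\label{eq:growth}
S(\mu)\ge S(\mu^*)+\kappa\|\mu-\mu^*\|^2 .
\end{equation}
\end{definition}

We begin with $k=2$, where the optimal distribution is known from \cite{boruchovsky2025}. We include the short argument because we need \eqref{eq:growth}. We write $\mu_1,\mu_2$ for the probabilities of the points spanned by $\be_1,\be_2$.

\begin{lemma}\label{lem:k2}
For every $q$, the pair $(q,2)$ is regular. The minimizer gives probability $a$ to each point of weight $1$ and probability $b$ to each point of weight $2$, where
\[
a=1-\frac{q}{2+\sqrt2\,(q-1)},\qquad b=\frac{\sqrt2-1}{q-1+\sqrt2}.
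\]
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:k2}]
By Lemma~\ref{lem:formula}, $S(\mu)=2+\sum_Ph(P)\mu_P/(1-\mu_P)$, where $h(P)$ equals the weight of $P$. The Hessian is diagonal with entries $2h(P)/(1-\mu_P)^3\ge2$. The numbers $a,b$ are positive and satisfy $2a+(q-1)b=1$ and $1-b=\sqrt2\,(1-a)$. So they define a distribution at which all the partial derivatives $h(P)/(1-\mu_P)^2$ are equal. This gives \eqref{eq:growth} with $\kappa=1$.
\end{IEEEproof}

We now turn to binary codes. As candidates we take the symmetric distributions $\nu$ that give probability $w_j$ to each point of weight $j$, where
\begin{equation}\label{eq:candidates}
\begin{aligned}
(w_1,w_2,w_3)&=(0.2382,\ 0.0785,\ 0.0499) &&\text{for }k=3,\\
(w_1,w_2,w_3,w_4)&=(0.1599,\ 0.0423,\ 0.02265,\ 0.016) &&\text{for }k=4.
\end{aligned}
\end{equation}
These decimals are exact, and $\sum_j\binom kjw_j=1$ in both cases. Up to rounding, the first candidate is the one found numerically in \cite{wang2026}.

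\begin{theorem}\label{thm:binary}
The pairs $(2,3)$ and $(2,4)$ are regular. In each case, the minimizer $\mu^*$ is within Euclidean distance $0.004$ of the candidate \eqref{eq:candidates}, so all its entries are positive. Moreover,
\[
2.7788<\frac{S(\mu^*)}{3}<2.7789\quad\text{for }k=3,\qquad
3.6160<\frac{S(\mu^*)}{4}<3.6161\quad\text{for }k=4 .
\]
\end{theorem}

The proof relies on the following count, which lets us bound each form $K_V$ using one number per dimension. Let $V$ be a proper subspace and let $\delta$ be zero-sum. For each subspace $W\ge V$ with $\dim W=\dim V+1$, put $m_W=\delta(W)-\delta(V)$, and define
\[
M=\sum_Wm_W^2,\qquad s=\delta(V)^2,\qquad
\Sigma_i=\sum_{\substack{U\ge V\\ \operatorname{codim}U=i}}\delta(U)^2 .
\]
For $V=\{0\}$ we have $M=\|\delta\|^2$ and $s=0$.

\begin{claim}\label{cla:count}
Let $q=2$.
\begin{itemize}
\item If $V$ has codimension $2$, then $\Sigma_1=M+s$ and $\Sigma_2=s$.
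\item If $V$ has codimension $3$, then $\Sigma_1=2M+2s$, $\Sigma_2=M+5s$ and $\Sigma_3=s$.
\item If $V$ has codimension $4$, then $\Sigma_1=4M+4s$, $\Sigma_2=6M+22s$ and $\Sigma_3=M+13s$.
\end{itemize}
\end{claim}

\begin{IEEEproof}[Proof of Claim \ref{cla:count}]
The subspaces $W$ are the points of the quotient $\bbF_2^k/V$. Since $\delta$ is zero-sum, $\delta(U)=-\sum_{W\not\le U}m_W$ for every $U\ge V$. In particular, $s=(\sum_Wm_W)^2$, which gives $\Sigma_i=s$ for $i=\operatorname{codim}V$.

For smaller $i$, suppose that $\alpha$ subspaces of codimension $i$ in the quotient avoid a given point, and $\beta$ of them avoid two given distinct points. Expanding the squares gives $\Sigma_i=(\alpha-\beta)M+\beta s$. In a quotient of dimension $2$, we have $(\alpha,\beta)=(2,1)$ for $i=1$. In dimension $3$, the pairs are $(4,2)$ and $(6,5)$ for $i=1,2$. In dimension $4$, they are $(8,4)$, $(28,22)$ and $(14,13)$ for $i=1,2,3$.
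\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:binary}]
We first use Corollary~\ref{cor:certificate} to confine all minimizers to a small ball around $\nu$. We then show that $S$ is strongly convex on this ball.

Table~\ref{tab:types} lists the nonzero proper subspaces by type, where the type records the number of points of each weight. The types and their multiplicities are the case $q=2$ of the enumeration in \cite{wang2026}. Recall that $c_U=1,-1,3$ in codimension $1,2,3$.

\begin{table}[H]
\centering
\caption{Subspaces of $\bbF_2^3$ and $\bbF_2^4$. The values $1-\nu(U)$ are exact, and the values $g_U$ are rounded to four decimals.}\label{tab:types}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|c|c|c|c|c|l|c|}
\hline
$k$ & Name & Codimension & Type & Number & $h(U)$ & $1-\nu(U)$ & $g_U$\\ \hline
3 & $A_1$ & 1 & $(2,1,0)$ & 3 & 1 & 0.4451 & 5.0476\\
3 & $A_2$ & 1 & $(1,1,1)$ & 3 & 2 & 0.6334 & 4.9851\\
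3 & $A_3$ & 1 & $(0,3,0)$ & 1 & 3 & 0.7645 & 5.1329\\
3 & $B_1$ & 2 & $(1,0,0)$ & 3 & 2 & 0.7618 & 3.4463\\
3 & $B_2$ & 2 & $(0,1,0)$ & 3 & 3 & 0.9215 & 3.5329\\
3 & $B_3$ & 2 & $(0,0,1)$ & 1 & 3 & 0.9501 & 3.3234\\ \hline
4 & $A_1$ & 1 & $(3,3,1,0)$ & 4 & 1 & 0.37075 & 7.2751\\
4 & $A_2$ & 1 & $(2,2,2,1)$ & 6 & 2 & 0.5343 & 7.0058\\
4 & $A_3$ & 1 & $(1,3,3,0)$ & 4 & 3 & 0.64525 & 7.2055\\
4 & $A_4$ & 1 & $(0,6,0,1)$ & 1 & 4 & 0.7302 & 7.5020\\
4 & $B_1$ & 2 & $(2,1,0,0)$ & 6 & 2 & 0.6379 & 4.9150\\
4 & $B_2$ & 2 & $(1,1,1,0)$ & 12 & 3 & 0.77515 & 4.9929\\
4 & $B_3$ & 2 & $(0,3,0,0)$ & 4 & 4 & 0.8731 & 5.2473\\
4 & $B_4$ & 2 & $(1,0,1,1)$ & 4 & 3 & 0.80145 & 4.6706\\
4 & $B_5$ & 2 & $(0,2,0,1)$ & 3 & 4 & 0.8994 & 4.9449\\
4 & $B_6$ & 2 & $(0,1,2,0)$ & 6 & 4 & 0.9124 & 4.8050\\
4 & $C_1$ & 3 & $(1,0,0,0)$ & 4 & 3 & 0.8401 & 4.2507\\
4 & $C_2$ & 3 & $(0,1,0,0)$ & 6 & 4 & 0.9577 & 4.3611\\
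4 & $C_3$ & 3 & $(0,0,1,0)$ & 4 & 4 & 0.97735 & 4.1875\\
4 & $C_4$ & 3 & $(0,0,0,1)$ & 1 & 4 & 0.984 & 4.1311\\ \hline
\end{tabular}
\end{table}

\emph{Step 1: the quadratic forms.} If $V$ has codimension $1$, then $K_V(\delta)=g_V\delta(V)^2\ge0$.

Let $k=3$. Then $g_U\ge4.98$ in codimension $1$ and $g_U\le3.54$ in codimension $2$. By Claim~\ref{cla:count},
\begin{align*}
K_V(\delta)&\ge4.98(M+s)-3.54s\ge0 &&\text{if }\operatorname{codim}V=2,\\
K_{\{0\}}(\delta)&\ge(2\cdot4.98-3.54)\|\delta\|^2=6.42\|\delta\|^2.
\end{align*}

Let $k=4$. Then $g_U\ge7$ in codimension $1$, $g_U\le5.25$ in codimension $2$, and $g_U\ge4.13$ in codimension $3$. By Claim~\ref{cla:count},
\begin{align*}
K_V(\delta)&\ge7(M+s)-5.25s\ge0 &&\text{if }\operatorname{codim}V=2,\\
K_V(\delta)&\ge7(2M+2s)-5.25(M+5s)+3\cdot4.13s=8.75M+0.14s\ge0 &&\text{if }\operatorname{codim}V=3,\\
K_{\{0\}}(\delta)&\ge(4\cdot7-6\cdot5.25+3\cdot4.13)\|\delta\|^2=8.89\|\delta\|^2.
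\end{align*}
In both cases, the first two conditions of Corollary~\ref{cor:certificate} hold with $\gamma=6$.

\emph{Step 2: the linear term.} Write $D^{(j)}$ for $D_P$ when $P$ has weight $j$, and let each name in Table~\ref{tab:types} stand for the corresponding value $g_U$. If a type occurs $N$ times and has $a_j$ points of weight $j$, then each point of weight $j$ lies in $Na_j/\binom kj$ subspaces of that type. For $k=3$, this gives
\[
D^{(1)}=2A_1+A_2-B_1,\qquad D^{(2)}=A_1+A_2+A_3-B_2,\qquad D^{(3)}=3A_2-B_3 .
\]
To three decimals, these are $11.634$, $11.633$ and $11.632$. For $k=4$,
\begin{align*}
D^{(1)}&=3A_1+3A_2+A_3-(3B_1+3B_2+B_4)+3C_1,\\
D^{(2)}&=2A_1+2A_2+2A_3+A_4-(B_1+2B_2+2B_3+B_5+B_6)+3C_2,\\
D^{(3)}&=A_1+3A_2+3A_3-(3B_2+B_4+3B_6)+3C_3,\\
D^{(4)}&=6A_2+A_4-(4B_4+3B_5)+3C_4 .
\end{align*}
To three decimals, these are $28.406$, $28.413$, $28.408$ and $28.414$. The rounding in the table changes each sum by at most $17\cdot0.00005<0.001$. Hence every $D_P$ is within $0.005$ of $\lambda$, where $\lambda=11.633$ for $k=3$ and $\lambda=28.41$ for $k=4$. Since $0.005\sqrt{15}<0.02$, the third condition holds with $\eta=0.02$.

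Let $\cB$ be the set of distributions within distance $0.004$ of $\nu$. By Corollary~\ref{cor:certificate}, every spanning $\mu\notin\cB$ satisfies
\begin{equation}\label{eq:outside}
S(\mu)\ge S(\nu)+\|\mu-\nu\|\bigl(6\|\mu-\nu\|-0.02\bigr)\ge S(\nu)+1.6\cdot10^{-5}.
\end{equation}

\emph{Step 3: convexity on $\cB$.} For $\mu\in\cB$ and any $U$, we have
\[
|\mu(U)-\nu(U)|\le\frac12\sum_P|\mu_P-\nu_P|\le\frac{\sqrt{15}}2\,\|\mu-\nu\|<0.008 .
\]
In particular, $\mu$ is spanning. The second derivative of $S$ at $\mu$ in a zero-sum direction $\delta$ is
\[
2\sum_Uc_Uf_U\,\delta(U)^2,\qquad\text{where } f_U=\frac{h(U)}{(1-\mu(U))^3}.
\]
For $k=3$, Table~\ref{tab:types} gives $f_U\ge6.5$ in codimension $1$ and $f_U\le4.7$ in codimension $2$. For $k=4$, it gives $f_U\ge9.9$ in codimension $1$, $f_U\le8.1$ in codimension $2$, and $f_U\ge4$ in codimension $3$. We have $2\cdot6.5-4.7>3$ and $4\cdot9.9-6\cdot8.1+3\cdot4=3$. So Claim~\ref{cla:count} with $V=\{0\}$ shows that the second derivative is at least $6\|\delta\|^2$ in both cases.

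Let $\mu^*$ minimize $S$ on the compact convex set $\cB$. By strong convexity, $S(\mu)\ge S(\mu^*)+3\|\mu-\mu^*\|^2$ for all $\mu\in\cB$. For $\mu\notin\cB$, we combine \eqref{eq:outside} with $S(\nu)\ge S(\mu^*)$ and $\|\mu-\mu^*\|^2\le2$. This proves \eqref{eq:growth} with $\kappa=8\cdot10^{-6}$.

Finally, Lemma~\ref{lem:formula} gives $8.3365<S(\nu)<8.3366$ for $k=3$, and $14.46405<S(\nu)<14.4642$ for $k=4$. By Corollary~\ref{cor:certificate}, $S(\nu)-2\cdot10^{-5}\le S(\mu^*)\le S(\nu)$. The numerical bounds follow.
\end{IEEEproof}

\section{Dependence on the Code Length}\label{sec:length}
In this section, we pass from distributions to matrices of length $n$. Every proper subspace $U$ misses some $\be_i$, so $S(\mu)\ge1/(1-\mu(U))$. The sublevel sets of $S$ are therefore compact, and $S$ attains its minimum $S^*$. We first record a bound that holds for all parameters.

\begin{lemma}\label{lem:rounding}
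Let $q$ and $k$ be arbitrary, and let $\mu^*$ minimize $S$. There are constants $C,\rho>0$ such that
\begin{equation}\label{eq:upper}
S(\mu)\le S^*+C\|\mu-\mu^*\|^2
\end{equation}
for every distribution $\mu$ that vanishes outside the support of $\mu^*$ and satisfies $\|\mu-\mu^*\|\le\rho$. Consequently, $\Tave(q,n,k)=S^*/k+O(n^{-2})$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:rounding}]
The distributions that vanish outside the support of $\mu^*$ form a simplex with $\mu^*$ in its relative interior. On this simplex, $S$ is smooth near $\mu^*$ and its gradient vanishes at $\mu^*$. Taylor's theorem gives \eqref{eq:upper}. For the last statement, round each $n\mu_P^*$ up or down so that the total is $n$. This moves $\mu^*$ by $O(1/n)$ and preserves its zero entries.
\end{IEEEproof}

The next theorem shows that regularity decides all three problems.

\begin{theorem}\label{thm:nonmonotone}
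Suppose that $(q,k)$ is regular. Then the minimizer $\mu^*$ is unique and symmetric, and $\Tave(q,k)=\Tmax(q,k)=S^*/k$. Moreover, there are a constant $c>0$ and a set $\cN$ of positive lower density such that, for all $n\in\cN$,
\[
\min\bigl\{\Tave(q,n-1,k),\ \Tave(q,n+1,k)\bigr\}\ge\Tmax(q,n,k)+\frac{c}{n^2}.
\]
In particular, every $n\in\cN$ is a strict local minimum of both sequences, and neither sequence is eventually monotone.
\end{theorem}

We need the following form of Dirichlet's approximation theorem.

\begin{claim}\label{cla:dirichlet}
For every $x\in\bbR^{d}$ and $\varepsilon>0$, the positive integers $n$ with $\dist(nx_j,\bbZ)\le\varepsilon$ for all $j$ form a set of positive lower density.
\end{claim}

\begin{IEEEproof}[Proof of Claim \ref{cla:dirichlet}]
Divide $[0,1)^d$ into $L=\lceil1/\varepsilon\rceil^d$ equal cubes. For some cube, at least $N/L$ integers $n\in[1,N]$ have $nx \bmod 1$ in that cube. Subtracting the smallest of these integers from the others gives at least $N/L-1$ integers in $[1,N]$ with the required property.
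\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:nonmonotone}]
Uniqueness follows from \eqref{eq:growth}. The function $S$ is invariant under permuting the coordinates of $\bbF_q^k$ and multiplying them by nonzero scalars, so $\mu^*$ is invariant as well. These maps act transitively on the points of each weight. Hence $\mu^*$ is symmetric.

Since $\mu^*$ is spanning and $k\ge2$, some point $P_0$ has $0<\mu_{P_0}^*<1$. Let $\theta=\dist(\mu_{P_0}^*,\bbZ)>0$. With $C$ as in Lemma~\ref{lem:rounding}, choose $\varepsilon>0$ so small that
\[
\varepsilon<\frac1{2|\cP|},\qquad \varepsilon\le\frac\theta2,\qquad C|\cP|\varepsilon^2\le\frac{\kappa\theta^2}{32}.
\]
Let $\cN$ consist of all sufficiently large $n$ with $\dist(n\mu_P^*,\bbZ)\le\varepsilon$ for every $P$. By Claim~\ref{cla:dirichlet}, it has positive lower density.

Fix $n\in\cN$, and let $m_P$ be the integer nearest to $n\mu_P^*$. The sum of the $m_P$ is an integer within $|\cP|\varepsilon<1/2$ of $n$, so it equals $n$. The distribution $m/n$ is symmetric and vanishes outside the support of $\mu^*$. By symmetry, all requests have the same expectation under $m/n$, so \eqref{eq:upper} gives
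\begin{equation}\label{eq:good}
k\,\Tmax(q,n,k)\le S(m/n)\le S^*+\frac{\kappa\theta^2}{32n^2}.
\end{equation}
Since $\Tmax(q,n',k)\ge\Tave(q,n',k)\ge S^*/k$ for every length $n'$, this proves $\Tave(q,k)=\Tmax(q,k)=S^*/k$.

Now let $n'=n\pm1$. Then $\dist(n'\mu_{P_0}^*,\bbZ)\ge\theta-\varepsilon\ge\theta/2$. Every distribution $\mu$ with $n'\mu\in\bbZ^{\cP}$ therefore has $\|\mu-\mu^*\|\ge\theta/(2n')\ge\theta/(4n)$. By \eqref{eq:growth},
\[
k\,\Tave(q,n',k)\ge S^*+\frac{\kappa\theta^2}{16n^2}.
\]
Comparing with \eqref{eq:good} proves the theorem with $c=\kappa\theta^2/(32k)$.
\end{IEEEproof}

Combining this with Section~\ref{sec:optimal} gives our main result.

\begin{corollary}\label{cor:main}
Let $k=2$ and $q$ be arbitrary, or let $q=2$ and $k\in\{3,4\}$. Then Problem~\ref{pro:monotone} has a negative answer for both sequences, and Problems~\ref{pro:symmetric} and~\ref{pro:equal} have affirmative answers. Furthermore:
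\begin{enumerate}
\item both $\Tave(q,n,k)$ and $\Tmax(q,n,k)$ equal $S^*/k+O(n^{-2})$, and neither equals $S^*/k+o(n^{-2})$;
\item in every matrix without zero columns that attains either optimum, each point $P$ is spanned by $n\mu_P^*+O(1)$ columns.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}[Proof of Corollary \ref{cor:main}]
These pairs are regular by Lemma~\ref{lem:k2} and Theorem~\ref{thm:binary}. Theorem~\ref{thm:nonmonotone} answers the three problems and excludes the error term $o(n^{-2})$.

For the upper bound, round $n\mu_P^*$ down for every point $P$ other than the one spanned by the all-ones vector, and give that point the remaining columns. The resulting distribution is within $O(1/n)$ of $\mu^*$. It is invariant under coordinate permutations, so all requests have the same expectation. Since $\mu^*$ has full support, \eqref{eq:upper} gives $\Tmax(q,n,k)\le S^*/k+O(n^{-2})$. The distribution $\mu$ of any optimal matrix thus has $S(\mu)\le S^*+O(n^{-2})$, and the last statement follows from \eqref{eq:growth}.
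\end{IEEEproof}

For $k=2$ we can say exactly how often the optimum increases. In this case, $\be_i$ is undecoded after $t\ge1$ draws precisely when all of them equal one point that does not contain $\be_i$. Therefore
\begin{equation}\label{eq:k2}
\bbE[\tau_i]=1+\sum_{P\not\ni\be_i}\frac{\mu_P}{1-\mu_P}.
\end{equation}

\begin{example}
Let $q=k=2$, and list the multiplicities of the columns $\be_1$, $\be_2$, $\be_1+\be_2$. For $n=5$, the choice $(2,2,1)$ is optimal for both objectives, with value $23/12\approx1.917$. For $n=6$, the best average is $39/20=1.95$, attained by $(3,2,1)$, and the best maximum is $2$. Thus both optima increase from $n=5$ to $n=6$.
\end{example}

\begin{theorem}\label{thm:half}
Let $q$ be arbitrary, and let $T(n)$ be either $\Tave(q,n,2)$ or $\Tmax(q,n,2)$. Each of the sets $\{n:T(n+1)>T(n)\}$ and $\{n:T(n+1)<T(n)\}$ has density $1/2$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{thm:half}]
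Let $a$, $b$ and $\mu^*$ be as in Lemma~\ref{lem:k2}, and note that $a$ is irrational. Put $A=1/(1-a)^3$ and $B=2/(1-b)^3$. Define
\[
Q(y)=A(y_1^2+y_2^2)+B\sum_{P\text{ of weight }2}y_P^2 ,
\]
and write $Q(\cdot,\cdot)$ for the associated bilinear form.

\emph{Step 1: a second-order formula.} Let $\Lambda=\bbZ^{\cP}$ for the average, and $\Lambda=\{m\in\bbZ^{\cP}:m_1=m_2\}$ for the maximum. By \eqref{eq:k2},
\[
\max_i\bbE[\tau_i]=\frac{S(\mu)}2+\frac12\left|\frac{\mu_1}{1-\mu_1}-\frac{\mu_2}{1-\mu_2}\right|\ge\frac{S^*}2+\frac{|\mu_1-\mu_2|}2 .
\]
Unequal multiplicities $m_1\ne m_2$ thus cost at least $1/(2n)$. By Corollary~\ref{cor:main}, they are not optimal for the maximum when $n$ is large. So for both objectives and large $n$, the value $2T(n)$ is the minimum of $S(m/n)$ over nonnegative $m\in\Lambda$ with sum $n$.

For a symmetric vector $x\in\bbR^{\cP}$ whose entries have an integer sum, let
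\[
F(x)=\min\Bigl\{Q(x-m):m\in\Lambda,\ \sum_Pm_P=\sum_Px_P\Bigr\}.
\]
The minimizers in the definitions of $2T(n)$ and of $F(n\mu^*)$ all lie within $O(1)$ of $n\mu^*$. Such vectors $m$ are positive for large $n$, and Taylor's theorem gives
\begin{equation}\label{eq:taylor}
S(m/n)=S^*+\frac{Q(n\mu^*-m)}{n^2}+O(n^{-3}).
\end{equation}
Hence $2T(n)=S^*+F(n\mu^*)/n^2+O(n^{-3})$. As $F$ is bounded, it follows that
\begin{equation}\label{eq:difference}
2n^2\bigl(T(n+1)-T(n)\bigr)=\Phi(n\mu^*)+O(1/n),\qquad\text{where }\Phi(x)=F(x+\mu^*)-F(x).
\end{equation}

\emph{Step 2: equidistribution.} The function $F$ is continuous, even, and invariant under translation by symmetric integer vectors. So $F$ and $\Phi$ are continuous functions on the one-dimensional compact group
\[
X=\{(\alpha,\beta)\in(\bbR/\bbZ)^2:2\alpha+(q-1)\beta=0\}.
\]
Let $\Gamma$ be the closure of the subgroup generated by $(a,b)$. Since $a$ is irrational, $\Gamma$ is a finite union of circles. By Weyl's theorem, the multiples of $(a,b)$ are equidistributed in $\Gamma$ with respect to its Haar measure \cite[Chapter 4]{kuipers1974}.

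The map $x\mapsto-x-\mu^*$ preserves this measure, and it changes the sign of $\Phi$ because $F$ is even. Hence the sets $\{\Phi>0\}$ and $\{\Phi<0\}$ have equal measure. In view of \eqref{eq:difference}, it remains to show that $\{\Phi=0\}$ has measure zero.

\emph{Step 3: ties.} Each circle of $\Gamma$ is the image of a bounded segment $x=x_0+t\xi$. Here $\xi$ has entry $q-1$ on the points of weight $1$ and entry $-2$ on the others. Along the segment, only finitely many pairs $(m,m')$ can attain the minima defining $F(x)$ and $F(x+\mu^*)$. For such a pair, the vector $v=\mu^*-m'+m$ is zero-sum. The function
\[
Q(x+\mu^*-m')-Q(x-m)=2Q(v,x-m)+Q(v)
\]
is affine in $t$, with slope
\[
2Q(v,\xi)=2\bigl((q-1)A+2B\bigr)(v_1+v_2).
\]
This slope is nonzero, because $v_1+v_2$ differs from the irrational number $2a$ by an integer. So each pair accounts for at most one zero of $\Phi$ on the segment, and $\Phi$ has finitely many zeros on $\Gamma$.
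\end{IEEEproof}

The same expansion shows how often the two objectives agree at finite length.

\begin{corollary}\label{cor:agree}
The set of $n$ with $\Tave(2,n,2)=\Tmax(2,n,2)$ has density $1/\sqrt2$.
\end{corollary}

\begin{IEEEproof}[Proof of Corollary \ref{cor:agree}]
Let $\alpha=\dist(na,\bbZ)$ and $E=A/2+B$. Since $1-b=\sqrt2\,(1-a)$, we have $B=A/\sqrt2$. For $q=2$ and an integer vector $m$ with sum $n$,
\[
Q(n\mu^*-m)=E(2na-m_1-m_2)^2+\frac A2(m_1-m_2)^2 .
\]
The minimum is $4E\alpha^2$ when $m_1=m_2$. It is $E(1-2\alpha)^2+A/2$ when $m_1-m_2$ is odd, and $4E\alpha^2+2A$ when $m_1-m_2$ is even and nonzero. The first value is strictly the smallest exactly when
\[
\alpha<\frac14\left(1+\frac{A}{2E}\right)=\frac{\sqrt2}4 .
\]
Fix $\varepsilon>0$ and let $n$ be large. If $\alpha\le\sqrt2/4-\varepsilon$, then by \eqref{eq:taylor} the best average is attained with $m_1=m_2$, so the two optima agree. If $\alpha\ge\sqrt2/4+\varepsilon$, the best average is smaller than every value with $m_1=m_2$, so they differ. The claim follows because $\alpha$ is equidistributed in $[0,1/2]$.
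\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
We showed that the optimal expected number of samples for random access need not become monotone in the code length. Monotonicity fails for $k=2$ over every field and for binary codes with $k=3$ and $k=4$. For the binary cases, we also proved that the unique optimal distribution is symmetric and that the average and maximum optima share their limit. Our results do not determine the optimum for general $k$, nor its asymptotics as $k$ grows. We leave the following questions.
\begin{itemize}
\item Is every pair $(q,k)$ regular? By Theorem~\ref{thm:nonmonotone}, this would settle Problems~\ref{pro:monotone}--\ref{pro:equal} for all parameters.
\item For which parameters do the conditions of Corollary~\ref{cor:certificate} hold at the best symmetric distribution? For given $q$ and $k$ this is a finite check on quadratic forms. The conditions are only sufficient, and we do not claim that they hold in general.
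\item Does Theorem~\ref{thm:half} extend to $k\ge3$? The proof given here would need information on the rational relations among the entries of $\mu^*$.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{church2012}
G.~M. Church, Y.~Gao, and S.~Kosuri, ``Next-generation digital information storage in DNA,'' \emph{Science}, vol.~337, p.~1628, 2012.

\bibitem{goldman2013}
N.~Goldman \emph{et al.}, ``Towards practical, high-capacity, low-maintenance information storage in synthesized DNA,'' \emph{Nature}, vol.~494, pp.~77--80, 2013.

\bibitem{barlev2025cover}
D.~Bar-Lev, O.~Sabary, R.~Gabrys, and E.~Yaakobi, ``Cover your bases: How to minimize the sequencing coverage in DNA storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, no.~1, 2025.

\bibitem{gruica2024combinatorial}
A.~Gruica, D.~Bar-Lev, A.~Ravagnani, and E.~Yaakobi, ``A combinatorial perspective on random access efficiency for DNA storage,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2024.

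\bibitem{gruica2024geometry}
A.~Gruica, M.~Montanucci, and F.~Zullo, ``The geometry of codes for random access in DNA storage,'' arXiv preprint, 2024.

\bibitem{boruchovsky2025}
A.~Boruchovsky, O.~Elishco, R.~Gabrys, A.~Gruica, I.~Tamo, and E.~Yaakobi, ``Making it to first: The random access problem in DNA storage,'' arXiv preprint, 2025.

\bibitem{bodur2025}
\c{S}.~Bodur \emph{et al.}, ``The random variables of the DNA coverage depth problem,'' \emph{IEEE Trans. Inf. Theory}, 2026.

\bibitem{wang2026}
C.~Wang and E.~Yaakobi, ``Random access in DNA storage: Algorithms, constructions, and bounds,'' arXiv:2601.07053, 2026.

\bibitem{voorde2026}
G.~Van de Voorde and F.~Zullo, ``Weak arcs and applications to the DNA-based storage access problem,'' arXiv:2608.19550, 2026.

\bibitem{hofmeister2026}
C.~Hofmeister, R.~Bitar, and E.~Yaakobi, ``Random access expectation in DNA data storage: Asymptotic analysis through fountain codes,'' arXiv:2605.10919, 2026.

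\bibitem{barlev2026pi}
D.~Bar-Lev, O.~Elishco, and R.~Gabrys, ``A $\pi/4$ lower bound for random access in symmetric linear ensembles under optimal decoding,'' arXiv:2610.38446, 2026.

\bibitem{gross2026}
R.~Gross, Y.~Grunbaum, M.~Bertuzzo, E.~Yaakobi, and A.~Ravagnani, ``Optimal codes for the coverage depth problem and the performance of random codes,'' arXiv:2610.07370, 2026.

\bibitem{kong2026}
X.~Kong, O.~Elishco, C.~Wang, and T.~M. Duman, ``The coverage depth problem in distributed DNA data storage,'' arXiv:2610.02931, 2026.

\bibitem{kakade2002}
S.~Kakade and J.~Langford, ``Approximately optimal approximate reinforcement learning,'' in \emph{Proc. Int. Conf. Machine Learning}, 2002.

\bibitem{kuipers1974}
L.~Kuipers and H.~Niederreiter, \emph{Uniform Distribution of Sequences}. New York: Wiley, 1974.
\end{thebibliography}

\end{document}
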